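# A Dichotomy for Mixing Feature Values and Cardinalities in Description Logics over the Ordered Natural Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Description Logics (DLs) can refer to numbers in two ways: features assign values to individuals, and cardinality restrictions count role successors. Baader, Borgwardt, De Bortoli and Koopmann combined both in the DL $\mathcal{ALCOSCC}(\mathfrak D)$ and showed that equations between values and cardinalities make it undecidable. We determine which Presburger constraints can be added when $\mathfrak D$ consists of the natural numbers with order, constants and congruences. For every finite set of Presburger-definable relations among values and cardinalities, allowed on the right-hand sides of inclusions, TBox consistency is either ExpTime-complete or $\Sigma^1_1$-complete, and it is decidable which case holds. For sets of linear inequalities, finite or not, the boundary can be read off the coefficients, and there are exactly two maximal decidable classes. For example, one may use $x\ge y+z$, and one may bound cardinalities by values from above or from below, but not both. The constraint $y\le 2x$ causes undecidability on its own.

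## 1 Introduction

Ontologies formulated in Description Logics (DLs) often need to describe quantities. *Concrete domains* [4] attach values, such as a budget, to individuals by means of *features*. *Cardinality restrictions* count role successors, such as staff members, and in the DL $\mathcal{ALCSCC}$ these counts may be related by Presburger arithmetic [2]. Many natural statements need arithmetic on values, or relate values to counts:

$$\mathsf{Department}\sqsubseteq(\mathsf{budget}\ge \mathsf{rent}+50\cdot|\mathsf{staff}|),\tag{1}$$

$$\mathsf{Meeting}\sqsubseteq(|\mathsf{attendee}|\ge\mathsf{quorum}),\tag{2}$$

$$\mathsf{Cooperative}\sqsubseteq(\mathsf{topWage}\le 2\cdot\mathsf{baseWage}).\tag{3}$$

If concept inclusions (CIs) are present and values can be compared along roles, very little arithmetic suffices for undecidability [15, 5]. Decidability is known for $\omega$-admissible domains such as the ordered rationals [16, 5], and for the ordered integers with constants [8, 14, 10, 9]. Neither of these two domains offers addition. Baader, Borgwardt, De Bortoli and Koopmann [3] joined concrete domains, $\mathcal{ALCSCC}$ and nominals in the DL $\mathcal{ALCOSCC}(\mathfrak D)$. They also considered using feature values inside cardinality constraints, but proved that equations between features and linear combinations of cardinalities lead to undecidability. Their decidable logic therefore excludes such *mixed* constraints.

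In this paper, we ask which mixed constraints really have to be excluded. We answer this question for the domain $\mathfrak N$ of natural numbers with order, constants and congruences. Let $\Gamma$ be a finite set of Presburger-definable relations among values and cardinalities, which may be used on the right-hand sides of inclusions. Our main result (Theorem 3) is that consistency in $\mathcal{ALCOSCC}(\mathfrak N)$ extended with $\Gamma$ is either ExpTime-complete, like in $\mathcal{ALC}$, or $\Sigma^1_1$-complete, and that one can decide which. Unrestricted use of the constraints under negation is the special case where $\Gamma$ is closed under complement.

For linear inequalities, we obtain an explicit criterion that also covers infinite sets $\Gamma$ with coefficients in binary (Theorem 4). Constraints of the form (1) leave reasoning in ExpTime, and so do constraints of the form (2). Allowing both forms is undecidable, and so is allowing only the form (3).

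The upper bound applies if solutions remain solutions when large values are moved far apart. Arithmetic can then be replaced by order comparisons. The lower bound applies if exact knowledge of the numbers up to $M$ always lets us bound some larger number from above. A recursion then defines the successor relation. The main work is to show that there is no third case.

Several ingredients have predecessors. We use the result of Demri and Quaas [10] on tree constraint automata, and our treatment of successors and nominals follows [2, 3]. Closure under widening of gaps underlies the decidability results for gap-order constraints $x\ge y+c$ with $c\ge0$ [17, 7], which belong to both of our maximal classes. Other restricted forms of arithmetic have been studied for Datalog [18, 13]. An alternative between spreading numbers apart and defining the successor relation also occurs in the classification of finite constraint satisfaction problems over reducts of $(\mathbb Z,<)$ [6]. Three routine translations are proved in the appendix.

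## 2 Preliminaries

*Presburger arithmetic.* Variables range over $\mathbb N$, numbers are written in binary, and $\|\bar a\|$ is the largest entry of $\bar a$ (or $0$ if there is none). A *section* of a relation $\theta(\bar x,y)$ is a set $\theta(\bar a,\cdot)=\{y\mid\theta(\bar a,y)\}$. A relation is *$m$-simple* if it is a Boolean combination of linear inequalities and congruences $x\equiv r \pmod m$. We use the following standard facts.

- **(P1)** Every Presburger relation is effectively $m$-simple for some $m$, and truth of Presburger sentences is decidable.
- **(P2)** If a binary Presburger relation has only finite sections, then there is $K$ such that $h\le Kc$ for all its pairs $(c,h)$ with $c\ge1$.
- **(P3)** If a coordinate is unbounded on a Presburger set, then the set contains a ray $\{\bar a+t\bar p\mid t\in\mathbb N\}$ along which this coordinate grows.
- **(P4)** Let $\varphi$ be quantifier-free, let $c\ge1$ bound the absolute values of its constant terms, and let $s$ be its size without these terms. Every solution of $\varphi$ is a sum $\bar n^0+\bar p$ of tuples over $\mathbb N$ such that $\|\bar n^0\|\le 2^{\mathrm{poly}(s)}c$ and all $\bar n^0+t\bar p$ with $t\in\mathbb N$ are solutions.

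Facts (P2) and (P3) follow from semilinearity [12]. For (P4), fix the truth values of the atoms and remove congruences using extra variables. Write the solution as a convex combination of vertices of the resulting polyhedron plus a non-negative combination of linearly independent integral rays. Let $\bar p$ be the latter combination with its coefficients rounded down. Cramer's rule gives the bound [20, Ch. 17].

*Programs.* A *program* is a finite set of rules
$$q(\bar x)\leftarrow\chi,\ q_1(\bar x_1),\dots,q_d(\bar x_d),$$
where $d\ge0$ and the *condition* $\chi$ is a relation on the variables of the rule. A fact $q(\bar a)$ *holds* if it is the root of a *derivation*. This is a finite or infinite tree in which every node, together with its children, is an instance of a rule whose condition is true. Programs have a nullary predicate $\mathsf{goal}$. In an *order program*, all conditions are conjunctions of atoms $x<y$ and $x=y$.

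**Lemma 1.** *Suppose that each input $w$ specifies an order program whose rules have length polynomial in $|w|$ and can be recognized in NP, given $w$. Then it is decidable in exponential time whether $\mathsf{goal}$ holds.*

We derive this from [10] in Appendix A.

## 3 Syntax and Semantics of Mixed Axioms

The concrete domain $\mathfrak N$ has universe $\mathbb N$, the binary predicates $<$ and $=$, and all unary predicates $x=c$ and $x\equiv r\pmod k$.

We recall $\mathcal{ALCOSCC}(\mathfrak N)$ from [3]. Interpretations may be infinite, but each individual has finitely many role successors. Features denote partial functions into $\mathbb N$. Concepts are built from concept names and nominals $\{a\}$ using $\neg$, $\sqcap$ and two kinds of restrictions.

- A *CD-restriction* $\exists p_1,\dots,p_k.Q$ consists of a predicate $Q$ of $\mathfrak N$ and paths $p_i$ of the form $f$ or $rf$. It holds at $d$ if $Q$ is true for some choice of values along these paths. Here $f$ is read at $d$, and $rf$ at an $r$-successor of $d$.
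- A *successor restriction* $\mathsf{succ}(\cdot)$ imposes a linear equation, inequality or divisibility constraint on cardinalities $|s|$ of *set terms*. A set term is a Boolean combination of role names, concepts and *feature roles*. At $d$, it denotes a subset of the role successors $e$ of $d$. A feature role applies a predicate of $\mathfrak N$ to features of $d$ and $e$. We treat $s\subseteq s'$ as $|s\cap s'^c|=0$.

**Definition 1.** A *mixed relation* is a Presburger relation $R(\bar x;\bar n)$ whose arguments are divided into *values* $\bar x$ and *counts* $\bar n$. Either list may be empty. A *language* $\Gamma$ is a set of mixed relations. A *mixed axiom* over $\Gamma$ has the form
$$C\sqsubseteq R(f_1,\dots,f_k;\,|s_1|,\dots,|s_l|)$$
with $R\in\Gamma$, a concept $C$, features $f_i$ and set terms $s_j$. It requires that, at every instance of $C$, the $f_i$ are defined and $R$ holds for their values and the cardinalities of the $s_j$.

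A *TBox* is a finite set of CIs and mixed axioms. We write $\mathrm{Cons}(\Gamma)$ for the problem of deciding whether a TBox with mixed axioms over $\Gamma$ has a model. It is ExpTime-hard because of $\mathcal{ALC}$ [19].

Values can be copied along roles by CD-restrictions, so mixed axioms also relate different individuals. If $\Gamma$ is closed under complement, then $R(\dots)$ can be used as a concept in any position. To see this, replace it by a fresh name $A$ and add $A\sqsubseteq R(\dots)$ and $\neg A\sqcap\mathit{Def}\sqsubseteq R^c(\dots)$, where $\mathit{Def}$ is the conjunction of the concepts $\exists f_i,f_i.{=}$.

## 4 Deciding Consistency

*From TBoxes to programs.* Let $\mathcal T$ be a TBox. We may assume that it contains a nominal, and that one spare role name represents all role names not occurring in it.

A *type* is a truth assignment to the subconcepts of $\mathcal T$ that respects $\neg$, $\sqcap$ and the CIs, together with a set of defined features. This set must include the features of each mixed axiom whose left-hand side is true. A type is *anonymous* if it makes no nominal true. A *naming* $\nu$ is a list $t_1,\dots,t_e$ of non-anonymous types such that every nominal is true in exactly one of them. We describe an individual by its type and a tuple of variables, one for each feature. The tuples $\bar z=(\bar z_1,\dots,\bar z_e)$ are reserved for the named individuals.

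A *star* for $\nu$ consists of the following data:

- A center, given by a type $t$ and a tuple $\bar x$.
- At most $D$ *arms*, each given by a non-empty set of role names, a type $t_i'$ and a tuple $\bar y_i$. Either $t_i'$ is anonymous, or $t_i'=t_j$ and $\bar y_i=\bar z_j$. Each $t_j$ occurs in at most one arm.
- A conjunction $\delta$ fixing the truth value of every atom formed from these variables and the predicates of $\mathfrak N$ occurring in $\mathcal T$.

The polynomial bound $D$ is specified in Appendix A. A star determines which CD-restrictions hold at its center, and we require agreement with $t$. It also determines which arms belong to which set terms. If arm $i$ is realized by $k_i\ge1$ successors, with $k_i=1$ for named arms, then every cardinality $|s|$ is a sum of some of the $k_i$. The *local relation* of the star is
$$\psi(\bar x)=\exists\bar n\,\Big(\varphi(\bar n)\wedge\bigwedge\nolimits_j R_j(\bar x_j;\bar n_j)\Big).\tag{4}$$
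Here $\bar n$ lists the $k_i$ and the cardinalities. The quantifier-free formula $\varphi$ states the conditions just described and gives every successor restriction its truth value from $t$. The $R_j$ come from the mixed axioms whose left-hand sides are true in $t$. Formula (4) has polynomial size.

The program $\Pi_{\mathcal T}$ has the following rules, for all namings and stars:
$$\mathsf{goal}\leftarrow q_{\nu,t_1}(\bar z_1,\bar z),\dots,q_{\nu,t_e}(\bar z_e,\bar z),$$
$$q_{\nu,t}(\bar x,\bar z)\leftarrow\delta\wedge\psi(\bar x),\ \big(q_{\nu,t_i'}(\bar y_i,\bar z)\big)_{t_i'\text{ anonymous}}.$$

**Lemma 2.** *$\mathcal T$ is consistent iff $\mathsf{goal}$ holds in $\Pi_{\mathcal T}$.*

The proof is in Appendix A.

*Stretching.* We want to move large values apart. Some constraints tie neighboring numbers together, so we move them in blocks.

A *frame* $(m,P,M)$ consists of a modulus $m\ge1$, a union $P$ of residue classes modulo $m$, and a number $M$ with $M+1\in P$. Numbers up to $M$ are *small*, and the others are *large*. The large numbers are partitioned into *blocks*, which start at an element of $P$ and end just before the next one.

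The *shape* $\pi$ of a tuple records:

- which entries are small;
- how the other entries are distributed over the $\ell$ blocks they meet, taken in increasing order;
- the residues $r_1,\dots,r_\ell$ modulo $m$ of the first elements of these blocks;
- the offset of each large entry in its block.

For each arity there are finitely many shapes, and they do not depend on $M$. We write the tuples of shape $\pi$ as $\pi(\bar a,\bar u)$. Here $\bar a$ lists the small entries, and $M<u_1<\dots<u_\ell$ with $u_j\equiv r_j$ are the first elements of the blocks.

**Definition 2.** A relation $S$ is *stretchable* in a frame if $\pi(\bar a,\bar u)\in S$ implies
$$\forall^\infty u_1'\cdots\forall^\infty u_\ell'\colon\ \pi(\bar a,\bar u')\in S.$$
Here $\forall^\infty u_j'$ means "for all sufficiently large $u_j'\equiv r_j$", with a threshold that may depend on the preceding variables.

Stretchability is preserved by finite intersections, by arbitrary unions, by adding or identifying variables, and by replacing $m$ with a multiple. For fixed $m,P$ and a Presburger family of relations $S_{\bar z}$, it is a Presburger condition on $\bar z$ and $M$.

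*Example 1.* The relation $x\ge y+z$ is stretchable in every frame $(1,\mathbb N,M)$. The relation $\{(2i,2i+1)\mid i\in\mathbb N\}$ is not, but it is stretchable if $m=2$ and $P$ consists of the even numbers.

**Theorem 1.** *Fix $m$ and $P$. Suppose we are given $\mathcal T$ and $M$ such that all local relations of $\mathcal T$ are stretchable in the frame $(m,P,M)$, and $M\ge c$ for every predicate $x=c$ in $\mathcal T$. Then consistency of $\mathcal T$ can be decided in time exponential in $|\mathcal T|+\log M$.*

*Proof.* Multiply $m$ by the moduli of the congruence predicates in $\mathcal T$. The truth of $\delta$ then depends only on the shape and the small entries of a tuple. Hence all conditions of $\Pi_{\mathcal T}$ are stretchable.

The *tag* of a number says whether it is small, and records the number itself if so and its residue modulo $m$ otherwise. We build an order program whose predicates are those of $\Pi_{\mathcal T}$, annotated with the tags of their arguments. Consider a rule, a shape $\pi$ for its variables, and small entries $\bar a$ such that some $\pi(\bar a,\bar u)$ satisfies its condition. We include the correspondingly annotated rule. Its new condition says that large variables in the same block of $\pi$ are equal and that the others are ordered like their blocks. These rules have polynomial length. They can be recognized in NP because existential Presburger arithmetic is in NP. By Lemmas 1 and 2, it remains to show that the two programs agree on $\mathsf{goal}$.

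A derivation in $\Pi_{\mathcal T}$ becomes one in the order program if we replace each large value by the first element of its block.

For the converse, choose numbers $M<w_0<w_1<\cdots$, all congruent to $M+1$ modulo $m$. Take $w_v$ above all thresholds that Definition 2 provides for a rule, a shape, small entries, and preceding variables below $w_{v-1}+m$. For $v=0$, consider only the thresholds for $u_1'$. In each case there are finitely many.

In a derivation of the order program, replace every small variable by its tag. Replace a large variable with value $v$ and residue tag $r$ by the number in $[w_v,w_v+m)$ with residue $r$. These intervals are disjoint unions of blocks. Each rule instance therefore becomes a tuple $\pi(\bar a,\bar u')$ for the $\pi$ and $\bar a$ that produced its rule. By the choice of the $w_v$, this tuple satisfies the original condition. ∎

## 5 Undecidable Extensions

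Fix a language $\Gamma$. We use formulas with two sorts of variables, for values and for counts. Their atoms are predicates of $\mathfrak N$ on values, arbitrary Presburger relations on counts, and relations from $\Gamma$. A relation is *definable* if it is obtained from such atoms using $\wedge$, $\vee$ and $\exists$. All definable relations are Presburger relations. A *$\Gamma$-program* is a program whose conditions are definable relations on values.

**Lemma 3.** *Deciding whether $\mathsf{goal}$ holds in a $\Gamma$-program reduces to $\mathrm{Cons}(\Gamma)$, without using nominals or feature roles.*

The proof is in Appendix B. The following example shows how an upper bound on larger numbers can produce the successor relation.

*Example 2.* Let $\Gamma$ contain $z\le2x$, and let $\mathsf{dec}(v,v')$ abbreviate $v'<v,\ \mathsf{inc}(v',v)$. Consider the rules

$$\begin{aligned}
\mathsf{gap}(y,z,d)&\leftarrow d=0,\ y\le z\\
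\mathsf{gap}(y,z,d)&\leftarrow y<y',\ \mathsf{dec}(d,d'),\ \mathsf{gap}(y',z,d')\\
\mathsf{inc}(x,y)&\leftarrow x=0,\ y=1\\
\mathsf{inc}(x,y)&\leftarrow x<y,\ z\le 2x,\ \mathsf{dec}(x,d),\ \mathsf{gap}(y,z,d).
\end{aligned}$$

If $\mathsf{inc}$ is the successor relation on first arguments below $x$, then the last rule says $x<y$ and $y+(x-1)\le2x$. Thus it is also the successor relation at $x$.

**Definition 3.** A *lever* is a definable relation $\theta(\bar x,y)$ on values. It *covers* $M$ if there is $\bar a$ with $\|\bar a\|\le M$ such that $\theta(\bar a,\cdot)$ is finite and contains a number greater than $M$. The language $\Gamma$ is *rigid* if finitely many levers together cover all sufficiently large $M$.

**Lemma 4.** *If $\Gamma$ is rigid, then there is a $\Gamma$-program in which $\mathsf{inc}(x,y)$ holds iff $y=x+1$.*

*Proof.* Let $\theta_1,\dots,\theta_e$ cover all $M\ge M_0\ge1$. By (P2), there is $K$ such that all their finite sections with parameters at most $M$ are bounded by $KM$. Let $\chi_i(x,\bar a,d_1,\dots,d_K)$ be the Presburger condition that $\theta_i(\bar a,\cdot)$ has the maximum $x+1+\sum_jd_j$. For every $x\ge M_0$, some $\chi_i$ has a solution with $\|\bar a\|,\|\bar d\|\le x$.

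By (P1), $\chi_i$ is a disjunction of conjunctions of congruences and inequalities $v_1+\dots+v_p\le w_1+\dots+w_q$. Here variables may repeat, and an extra variable with value $1$ supplies the constants. For each pair $p,q$ that occurs, we introduce a predicate $\mathsf{le}(\bar v,\bar w)$. One rule derives it from $\bar v=\bar0$. The other rules apply $\mathsf{dec}$ to one entry of $\bar v$ and one entry of $\bar w$, and call $\mathsf{le}$ on the result. We define $\mathsf{gap}(y,z,\bar d)$ as in Example 2, applying $\mathsf{dec}$ to one entry of $\bar d$ in each step.

We add the facts $\mathsf{inc}(c,c+1)$ for $c<M_0$. For each disjunct $\chi$ of each $\chi_i$, with its inequalities replaced by $\mathsf{le}$-atoms, we add
$$\mathsf{inc}(x,y)\leftarrow M_0\le x<y,\ \|\bar a\|\le x,\ \|\bar d\|\le x,\ \chi,\ \theta_i(\bar a,z),\ \mathsf{gap}(y,z,\bar d).$$

We prove correctness by induction on $x$. The case $x<M_0$ is clear, so let $x\ge M_0$. By induction, $\mathsf{dec}(v,v')$ means $v'=v-1$ whenever $v\le x$. On tuples $\bar v,\bar w,\bar d$ bounded by $x$, the recursions of $\mathsf{le}$ and $\mathsf{gap}$ therefore terminate. They express $\sum v_i\le\sum w_j$ and $y+\sum d_j\le z$, respectively. Every derivation of $\mathsf{inc}(x,y)$ thus gives
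$$x<y\le z-\textstyle\sum_jd_j\le x+1.$$
Conversely, we derive $\mathsf{inc}(x,x+1)$ by taking a solution of some $\chi_i$ bounded by $x$, and $z=\max\theta_i(\bar a,\cdot)$. ∎

**Theorem 2.** *If $\Gamma$ is rigid, then $\mathrm{Cons}(\Gamma)$ is $\Sigma^1_1$-hard, even without nominals and feature roles.*

*Proof.* It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with empty counters, has a run that visits its initial location infinitely often [1]. Use a predicate $q(x_1,x_2,\tau)$ for each location and a rule for each transition, whose body contains the next configuration. Counter updates use $\mathsf{inc}$, and tests use comparisons with $0$. Every rule requires $\tau$ to decrease strictly, except for rules leaving the initial location. Let $\mathsf{goal}$ call the initial configuration with arbitrary $\tau$.

A derivation yields an infinite run, which must return to the initial location infinitely often. Conversely, such a run yields a derivation in which $\tau$ is the time until the next visit. Now apply Lemma 3. ∎

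## 6 The Dichotomy

In this section, $\Gamma$ is finite. We fix $m$ and an $m$-simple representation of each relation in $\Gamma$. We show that Theorem 1 applies whenever Theorem 2 does not.

### 6.1 Stretching the Values

Assume that $\Gamma$ is not rigid. We first observe:

> **(∗)** For every lever $\theta$ there is $B$ such that all finite sections $\theta(\bar a,\cdot)$ are bounded by $\|\bar a\|+B$.

Otherwise, (P3) yields a ray of pairs $(\|\bar a\|,\max\theta(\bar a,\cdot))=(a+tp,\ b+tq)$ with $q>p$. The lever would cover all intervals $[a+tp,\ b+tq)$, and hence all sufficiently large numbers.

Call a residue $r$ modulo $m$ *glued* if the relation $\{(x,x+1)\mid x+1\equiv r\}$ is definable. Let $P$ consist of the numbers whose residues are not glued. The relations of the glued residues are levers that cover all $M$ with $M+1\notin P$. In particular, $P\ne\emptyset$.

For a relation $S$ on values and a shape $\pi$ with $\ell\ge1$ blocks, put
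$$S_\pi(\bar x,x,\bar u)\ :=\ \|\bar x\|\le x<u_1<\dots<u_\ell\ \wedge\ \bigwedge\nolimits_j u_j\equiv r_j\ \wedge\ S(\pi(\bar x,\bar u)).$$
If $S$ is definable, then so is $S_\pi$, because the elements of a block are reached from its first element by glued steps. We obtain the lever $\theta_{S,\pi}(\bar x,x,u_1):=\exists u_2\cdots u_\ell\,S_\pi$.

**Lemma 5.** *Let $\Gamma$ be non-rigid, let $S$ be definable and $m$-simple, and let $M+1\in P$. If no lever $\theta_{S,\pi}$ covers $M$, then $S$ is stretchable in $(m,P,M)$.*

*Proof.* Shapes without blocks impose no requirement. Fix $\pi$ with $\ell\ge1$ and $\bar a$ such that $U=\{\bar u\mid S_\pi(\bar a,M,\bar u)\}$ is non-empty. The set $U$ is definable and $m$-simple. Call the initial segments of its tuples *prefixes*. Since $M$ is not covered, $u_1$ is unbounded on $U$. Applying (∗) to the projections of $U$ gives $B\ge1$ such that the values $u_{i+1}$ extending any prefix $(u_1,\dots,u_i)$ are either unbounded or all at most $u_i+B$.

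A *scheme* is a tuple $(d_1,\dots,d_{\ell-1})$ over $\{1,\dots,B,\infty\}$. Given a number $L$, we say that $\bar u$ *follows* the scheme if $u_j\equiv r_j$ for all $j$, $u_1\ge L$, and
$$u_{i+1}=u_i+d_i\ \text{ if }d_i<\infty,\qquad u_{i+1}\ge Lu_i\ \text{ if }d_i=\infty.$$
On such tuples, every affine form is an affine function of $u_1$ and the $u_{i+1}$ with $d_i=\infty$. Either this function is constant or, for large $L$, its sign is that of its last non-zero coefficient. There are finitely many schemes, and $U$ is $m$-simple. We can therefore fix $L$ such that, for each scheme, either all or none of the tuples following it lie in $U$. Call a scheme *good* if some tuple in $U$ follows it.

A prefix that follows an initial part of a scheme can be extended to a tuple in $U$ that follows a scheme with this initial part. At each step, choose $u_{i+1}\ge Lu_i$ if the possible values are unbounded, and any possible value otherwise. Since $u_1$ is unbounded, good schemes exist. Take one with the longest initial run of $\infty$. If it has no finite entry, then the condition of Definition 2 holds.

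Suppose instead that $d=d_i$ is its first finite entry, and let $\bar u\in U$ follow it. Using $u_1,\dots,u_i$ as constants, we can define the relation
$$W=\{(u,u')\mid u\ge u_i\text{ and }(u_1,\dots,u_{i-1},u,u')\text{ is a prefix}\}.$$
Let $u\ge u_i$ with $u\equiv r_i$. Then $(u,u+d)\in W$, since $(u_1,\dots,u_{i-1},u,u+d)$ can be continued to a tuple following our good scheme. Moreover, $W(u,\cdot)$ is finite, since otherwise we would obtain a good scheme with a longer initial run of $\infty$. Hence $1\le u'-u\le B$ on $W$.

A disjunction of congruences modulo $B+1$ now selects the pairs with $u'=u+d$. By requiring $d-1$ increasing values strictly between $u$ and $u'$, we define the pairs $(u'-1,u')$ for all sufficiently large $u'\equiv r_{i+1}$. The finitely many missing pairs can be added using constants. Thus $r_{i+1}$ is glued, although a block starts with this residue. This is a contradiction. ∎

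### 6.2 Moving the Counts

We now drop the assumption on rigidity. Write the inequalities in the representation of $R\in\Gamma$ as $\mu(\bar x)+\lambda(\bar n)\ge0$, where the *value form* $\mu$ is affine and the *count form* $\lambda$ is linear.

For $c\ge1$, write $\bar n\sim_c\bar n'$ if the tuples are congruent modulo $m$ and, for every count form $\lambda$ of $R$, the numbers $\lambda(\bar n)$ and $\lambda(\bar n')$ are equal, both above $c$, or both below $-c$. This equivalence has finitely many classes. The *height* $\mathrm{ht}_c(\bar n)$ is the least $|\lambda(\bar n)|$ exceeding $c$, and $\infty$ if there is none.

The following two properties say that counts can be made small or large, respectively. They are required for all $R\in\Gamma$, $c\ge1$, $\bar a$ and $\bar n$.

- **Low$_K$:** If $R(\bar a;\bar n)$, then $R(\bar a;\bar n')$ for some $\bar n'\sim_c\bar n$ with $\|\bar n'\|\le Kc$.
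- **High$_K$:** If $R(\bar a;\bar n)$ and $\mathrm{ht}_c(\bar n)>Kc$, then for every $N$ we have $R(\bar a;\bar n')$ for some $\bar n'\sim_c\bar n$ with $\mathrm{ht}_c(\bar n')>N$.

Both are preserved when $K$ grows. We define the *slices* and *limit slices* of $R$ by
$$R[\bar n]=\{\bar a\mid R(\bar a;\bar n)\},$$
$$R[c,\bar n]=\{\bar a\mid\forall N\,\exists\bar n'\sim_c\bar n\colon R(\bar a;\bar n')\wedge\mathrm{ht}_c(\bar n')>N\}.$$
Their *size* is their largest parameter. Slices are definable and $m$-simple.

Within one $\sim_c$-class, all tuples whose height exceeds every $|\mu(\bar a)|$ give the same truth values to the atoms of $R(\bar a;\cdot)$. A limit slice is therefore empty or arises from $R$ by replacing some count forms by numbers and all remaining atoms involving counts by truth values. Hence it is $m$-simple. Under High$_K$, it is also definable, since $N=Kc$ suffices.

**Definition 4.** The language $\Gamma$ is *flexible* if there are $P$ and $K\ge1$ such that one of the following holds in infinitely many frames $(m,P,M)$:

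- **(a)** all slices are stretchable;
- **(b)** Low$_K$ holds, and all slices of size at most $M/K$ are stretchable;
- **(c)** High$_K$ holds, and all limit slices of size at most $M/K$ are stretchable.

**Lemma 6.** *If $\Gamma$ is not rigid, then it is flexible.*

*Proof.* Take $P$ from Section 6.1.

*Case 1: Low$_K$ or High$_K$ holds for some $K$.* Let $S_{\bar z}$ range over the slices or the limit slices, respectively. All of them are definable and $m$-simple. Consider the Presburger condition "$M+1\in P$ and $S_{\bar z}$ is stretchable in $(m,P,M)$". By (P1), there are $K'$ and $m'$ such that, for $M\ge K'(\|\bar z\|+1)$, its truth depends only on $\bar z$ and on $M$ modulo $m'$.

Suppose that, for each residue modulo $m'$, there were some $S_{\bar z}$ for which the condition fails on all large $M$ with that residue. By Lemma 5, the levers of these finitely many relations and those of the glued residues would cover all large $M$. So some residue works for all $\bar z$. After enlarging $K$ to at least $2K'$, we obtain (b) or (c).

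*Case 2: both properties fail for every $K$.* We first show that values can determine counts exactly.

For $R\in\Gamma$, a tuple $\bar a$ and a $\sim_c$-class $Z$, let $h$ be the least $\|\bar n\|$ such that $\bar n\in Z$ and $R(\bar a;\bar n)$, if there is such a tuple. The resulting pairs $(c,h)$ form a Presburger relation, which has no linear bound since Low$_K$ always fails. By (P2), $h$ is unbounded for one fixed $c$, and thus for one fixed $R$ and $Z$. Hence the definable relation
$$\theta^-(\bar x;n):=\exists\bar n\in Z\,\big(R(\bar x;\bar n)\wedge\|\bar n\|\le n\big)$$
has a section $[h,\infty)$ for infinitely many $h$.

Repeat this argument with the largest height in place of the least norm, considering only cases where it exists and is finite. Since High$_K$ always fails, we obtain $R'$, $c'$ and $Z'$ such that
$$\theta^+(\bar x';n):=\exists\bar n\in Z'\,\big(R'(\bar x';\bar n)\wedge n\le\mathrm{ht}_{c'}(\bar n)\big)$$
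has a section $[0,h]$ for infinitely many $h$.

By (P3), there are $\bar a_s,\bar a'_s,h_s,h'_s$, all affine in $s\in\mathbb N$, such that $h_s$ and $h'_s$ are strictly increasing and
$$\theta^-(\bar a_s;\cdot)=[h_s,\infty),\qquad\theta^+(\bar a'_s;\cdot)=[0,h'_s].$$
For constants $r<F$, consider the definable relation
$$\eta_{F,r}(\bar x,\bar x';n):=\exists t\,\big(n=Ft+r\wedge\theta^-(\bar x;h_t)\wedge\theta^+(\bar x';h'_t)\big),$$
where $t$ is a count variable. At the parameters $(\bar a_s,\bar a'_s)$, it holds exactly for $n=Fs+r$.

Now suppose that (a) holds in only finitely many frames. For every large $M$ with $M+1\in P$, some slice $R[\bar n]$ is then not stretchable. By (P2), applied to the least size of such a slice, we may assume $\|\bar n\|\le K''M$ for a constant $K''$. By Lemma 5, some $\theta_{R[\bar n],\pi}$ covers $M$.

In the definition of this lever, turn the constants $n_i$ into existentially quantified count variables. Constrain each of them by a copy of $\eta_{F,r}$ with fresh parameters, where $r=n_i\bmod F$. We recover the original lever by choosing these parameters as $(\bar a_s,\bar a'_s)$ with $s=\lfloor n_i/F\rfloor\le K''M/F$. For a sufficiently large fixed $F$, they are at most $M$ for all large $M$. The new lever thus covers $M$, and it depends only on $R$, $\pi$ and $\bar n$ modulo $F$. Together with the levers of the glued residues, these finitely many levers make $\Gamma$ rigid, a contradiction. ∎

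**Lemma 7.** *If $\Gamma$ is flexible, then $\mathrm{Cons}(\Gamma)$ is in ExpTime.*

*Proof.* The numbers $M$ from Definition 4 form an infinite Presburger set, which contains a fixed arithmetic progression. In case (a), every local relation (4) is a union of intersections of slices, so Theorem 1 applies.

In cases (b) and (c), we show that every local relation $\psi$ is a union of finite intersections of slices or limit slices, respectively, of size $2^{\mathrm{poly}(|\mathcal T|)}$. Theorem 1 then applies with an exponentially large $M$ from the progression.

Let $\bar a$ satisfy (4) with witness $\bar n$. Write $\bar n'\sim_c\bar n$ if $\bar n'_j\sim_c\bar n_j$ for every conjunct $R_j$. Apply (P4) to the formula $\varphi(\bar n')\wedge\bar n'\sim_c\bar n$ in the variables $\bar n'$. This gives $E_0=2^{\mathrm{poly}(|\mathcal T|)}$, independent of $c$, and for every $c$ a decomposition $\bar n=\bar n^0+\bar p$ with $\|\bar n^0\|\le E_0c$. All tuples $\bar n^0+t\bar p$ satisfy $\varphi$ and are $\sim_c$-equivalent to $\bar n$.

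Choose an exponentially bounded $E\ge\max(K,2)$ such that all count forms have absolute value at most $Ec$ on tuples of norm at most $\max(E_0,K)\,c$. There are polynomially many numbers $|\mu(\bar a_j)|$ and $|\lambda(\bar n_j)|$. Hence there is $c=E^i$, with $i$ polynomially bounded, such that none of them lies in $(c,Ec]$. Fix this $c$ and its decomposition. Both $c$ and $\|\bar n^0\|$ are exponentially bounded.

In case (b), Low$_K$ yields $\bar n_j'\sim_c\bar n_j$ with $\|\bar n_j'\|\le Kc$ and $R_j(\bar a_j;\bar n_j')$. Each inequality of $R_j$ has the same truth value at $(\bar a_j;\bar n'_j)$ and $(\bar a_j;\bar n^0_j)$:

- If $|\mu(\bar a_j)|>Ec$, then $\mu$ determines the sign.
- Otherwise $|\mu(\bar a_j)|\le c$. The two values of $\lambda$ are then equal, or they have the same sign and dominate $\mu$.

The congruences also agree. Hence $\bar a$ satisfies $\bigwedge_jR_j[\bar n^0_j]$, which is contained in $\psi$.

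In case (c), we have $\mathrm{ht}_c(\bar n_j)>Ec\ge Kc$. By High$_K$, the tuple $\bar a$ satisfies $\bigwedge_jR_j[c,\bar n^0_j]$. To see that this conjunction is contained in $\psi$, consider a count form with $|\lambda(\bar n_j)|>c$. Then $|\lambda(\bar n_j)|>Ec\ge|\lambda(\bar n_j^0)|$, and so $\lambda(\bar p_j)\neq0$. The heights of $\bar n^0_j+t\bar p_j$ thus eventually exceed every bound. For any tuple satisfying the conjunction, $\bar n^0+t\bar p$ is therefore a witness for (4) when $t$ is large. ∎

**Theorem 3.** *Let $\Gamma$ be a finite set of mixed relations. If $\Gamma$ is flexible, then $\mathrm{Cons}(\Gamma)$ is ExpTime-complete. Otherwise, $\Gamma$ is rigid and $\mathrm{Cons}(\Gamma)$ is $\Sigma^1_1$-complete. Given Presburger formulas for $\Gamma$, it is decidable which case holds.*

*Proof.* The complexity bounds follow from Lemmas 6 and 7, Theorem 2, and the ExpTime-hardness of $\mathcal{ALC}$. Membership in $\Sigma_1^1$ follows from Lemma 2, since the existence of a derivation is a $\Sigma^1_1$ statement.

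In particular, every finite language is flexible or rigid, and not both. Flexibility is semi-decidable by enumerating $P$ and $K$. Rigidity is semi-decidable by enumerating finite sets of levers. In both searches, each candidate is tested by a Presburger sentence. Running them in parallel decides the case. ∎

## 7 Reasoning with Linear Inequalities

For linear inequalities, the classification can be made explicit. Write an inequality as
$$\sum\nolimits_i a_ix_i+\alpha(\bar n)\ \ge\ \sum\nolimits_j b_jy_j+\beta(\bar n')+e.$$
Here all variables are distinct, the $x_i,y_j$ are values, $\alpha$ and $\beta$ are linear forms in counts, all coefficients are positive integers, and $e\in\mathbb Z$. Each sum may be empty.

**Definition 5.** The inequality is a *cap* if it contains some $x_i$ and $\beta\ne0$. It is a *quota* if it contains some $y_j$ and $\alpha\ne0$. It is *expansive* if one of the following holds:

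1. it contains no $x_i$ or no $y_j$;
2. $\sum_ia_i<\min_jb_j$;
3. $\sum_ia_i=\min_jb_j$, $\alpha=0$ and $e>-\min_ia_i$.

Constraint (1) is an expansive cap, (2) is an expansive quota, and (3) is not expansive. The inequalities $x\ge y+z$ and $x_1+x_2\ge2y$ are expansive and are neither caps nor quotas. An equation $f=|s|$, as considered in [3], combines a cap and a quota.

**Lemma 8.** *An expansive inequality without counts is stretchable in $(1,\mathbb N,M)$ if it contains no $y_j$ or if $M\ge-e$.*

*Proof.* Consider a solution. If no $y_j$ is large, then stretching leaves the right-hand side unchanged. The left-hand side stays unchanged or becomes arbitrarily large.

Otherwise, $Y=\max_jy_j>M\ge-e$. The right-hand side is positive, so some $x_i$ occurs. Put $X=\max_ix_i$ and $A=\sum_ia_i$. If $X>Y$, then the largest entry occurs only on the left, and we are done. This is always so under condition 2, since $AX\ge(A+1)Y+e>AY$.

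Under condition 3 with $X\le Y$, we have
$$\sum\nolimits_ia_i(Y-x_i)+\Big(\sum\nolimits_jb_jy_j-AY\Big)\le-e<\min(Y,\ \min\nolimits_ia_i),$$
where both summands are non-negative. It follows that all $x_i$ equal $Y$, that one $y_j$ with $b_j=A$ equals $Y$, and that the other $y_j$ are $0$. Thus $Y$ cancels, and stretching preserves the inequality. ∎

**Theorem 4.** *Let $\Gamma$ be a possibly infinite set of linear inequalities, whose coefficients are given in binary as part of the TBox. If all its members are expansive, and $\Gamma$ contains no cap or no quota, then $\mathrm{Cons}(\Gamma)$ is ExpTime-complete. Otherwise, it is $\Sigma^1_1$-hard.*

*Proof.* For the lower bound, we exhibit a lever that covers all large $M$ at the parameter $x=M$, and apply Theorem 2. Variables that we do not mention are set to $0$. Put $A=\sum_ia_i$, and assume that $a_1$ and $b_1$ are the least coefficients on their sides.

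- If $A>b_1$, identify all $x_i$ with $x$. The lever is $Ax\ge b_1y+e$.
- Suppose that $A=b_1$ and the inequality is not expansive. By fixing a count in $\alpha$ if necessary, we obtain a constant term $e'\le-a_1$. Put $x_1=x$, and identify $y_1$ and all other $x_i$ with $y$. The lever is $a_1x\ge a_1y+e'$.
- A cap and a quota yield inequalities $ax\ge kn+e$ and $k'n'\ge by+e'$ with positive coefficients. Add $n'=Fn$ and quantify the counts existentially. This is a suitable lever if $Fak'>bk$.

For the upper bound, we apply Theorem 1 with $m=1$. Let $\bar a$ satisfy a local relation $\psi$ with witness $\bar n$. It suffices to find a stretchable subset of $\psi$ containing $\bar a$, for an exponentially bounded $M$ that depends only on $\mathcal T$.

Suppose that there is no quota. Fix the counts to $\bar n$. In an inequality containing some $y_j$, this can only increase $e$. The resulting inequalities are expansive, and Lemma 8 applies as soon as $M$ bounds the original numbers $|e|$.

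Suppose that there is no cap. For each inequality in $\psi$, put $\lambda=\alpha-\beta$. If the inequality contains some $x_i$, then $\beta=0$ and $\lambda\ge0$. Otherwise, it implies $\lambda\ge e$, which we add to $\varphi$. By (P4), write $\bar n=\bar n^0+\bar p$ with $\bar n^0$ exponentially bounded. Every $\lambda$ is bounded below on the ray $\bar n^0+t\bar p$, so $\lambda(\bar p)\ge0$.

Keep the inequalities with $\lambda(\bar p)=0$, and fix their counts to $\bar n^0$. Their conjunction contains $\bar a$. It is contained in $\psi$, because for any values the remaining inequalities hold at $\bar n^0+t\bar p$ when $t$ is large. The kept inequalities are still expansive, as those falling under condition 3 had no counts. Their constant terms are exponentially bounded, so Lemma 8 applies. ∎

## 8 Conclusion

We have classified all finite languages of Presburger constraints on feature values and cardinalities over the natural numbers with order, constants and congruences. Each of them either leaves $\mathcal{ALCOSCC}(\mathfrak N)$ in ExpTime or lets TBoxes define the successor relation. Among sets of linear inequalities, there are exactly two maximal decidable ones: the expansive inequalities that are not caps, and those that are not quotas.

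Our results do not cover values in $\mathbb Z$ or $\mathbb Q$, where one must also control values that decrease without bound or converge. The lower bounds rely on constants and on branching derivations, so further decidable cases may appear if either is removed. Finally, the proof of Theorem 3 gives no complexity bound for deciding whether a language is flexible.

## A Deciding Consistency — Auxiliary Results

*Proof of Lemma 1.* A tree constraint automaton reads a full infinite tree whose nodes carry tuples of integers. Its transitions relate a node to each child by a Boolean combination of atoms $x<y$, $x=y$ and $x=c$. Non-emptiness of such automata with Büchi acceptance is in ExpTime, where the degree and the number of variables are part of the input [10, Theorem 4.16].

We construct an automaton of polynomial size in which all locations are accepting. At each node, polynomially many variables with values in $\{0,1\}$ encode a rule and an accepting computation of the NP recognizer on it. A Boolean constraint checks this encoding, as in the Cook–Levin theorem. Further variables hold non-negative values for the variables of the rule.

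Boolean constraints of polynomial size also express that these values satisfy the encoded condition. They further require that the head at the $i$-th child equals the $i$-th body atom, including its argument values. Unused children carry a dummy predicate that always holds. The root must have the head $\mathsf{goal}$. The automaton accepts a tree iff $\mathsf{goal}$ has a derivation. ∎

*Proof of Lemma 2.* Given a derivation of $\mathsf{goal}$, choose a witness for (4) at every node other than the root. Working downwards, replace the subtree belonging to an anonymous arm $i$ by $k_i$ copies. The individuals are all nodes except the root. Connect each individual to its children by the roles of the corresponding arms, and let named arms point to the corresponding children of the root. Types and variable values determine the interpretation of concept names, individual names and features. This interpretation is finitely branching. By induction on concepts, each individual satisfies exactly the subconcepts that are true in its type. Hence the CIs hold, and the mixed axioms hold by (4).

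Conversely, a model determines a naming and values for $\bar z$. Give undefined features the value $0$. It suffices to find, for every individual $d$, a rule instance whose head describes $d$ and whose body atoms describe successors of $d$.

Keep the named successors of $d$ and witnesses for its true CD-restrictions, each as an arm with multiplicity $1$. Let $N\ge1$ bound the number of set terms counted in $\mathcal T$. Each remaining successor gives a vector in $\{0,1\}^N$ that records membership in these terms. By [11], every non-negative integer combination of such vectors is also a non-negative integer combination of at most $2N\log_2(4N)$ of them. Apply this to the sum of the vectors of the remaining successors. For each vector used, keep one successor as an arm, with the coefficient as its multiplicity.

All cardinalities are preserved. True CD-restrictions keep their witnesses, and false ones remain false. Hence we obtain the required instance. We can take $D$ to be $\lceil2N\log_2(4N)\rceil$ plus the number of nominals plus twice the number of CD-restrictions in $\mathcal T$. ∎

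## B Undecidable Extensions — Reductions

*Proof of Lemma 3.* Split disjunctions into separate rules, and treat quantified variables as further variables of the rule. By (P1), each condition then becomes a conjunction of atoms over $\mathfrak N$, atoms over $\Gamma$, and a quantifier-free formula on counts.

We use concept names $A_q$ and $A_\rho$ for predicates and rules, features $f_x$ for value variables and $g_j$ for argument positions, and roles $r_n$ for count variables and $r_i$ for body positions. With one further role $r$, we add
$$\top\sqsubseteq\mathsf{succ}(|r\cap A_{\mathsf{goal}}|\ge1),\qquad A_q\sqsubseteq\bigsqcup\{A_\rho\mid\rho\text{ has head predicate }q\}.$$
For each rule $\rho$, we add axioms stating that $A_\rho$ implies:

- the condition of $\rho$, with $f_x$ in place of $x$ and $|r_n|$ in place of $n$;
- $\exists g_j,f_x.{=}$, if $x$ is the $j$-th argument of the head;
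- $\mathsf{succ}(|r_i|=1)\sqcap\mathsf{succ}(r_i\subseteq A_{q_i})$, where $q_i$ is the predicate of the $i$-th body atom;
- $\exists r_ig_j,f_x.{=}$, if $x$ is the $j$-th argument of that atom.

The first item uses CD-restrictions, mixed axioms and Boolean combinations of successor restrictions.

Unraveling a model from an instance of $A_{\mathsf{goal}}$ along the roles $r_i$ gives a derivation. Conversely, a derivation becomes a model if we attach the required numbers of unlabeled $r_n$-successors to each node and give every individual an $r$-edge to the root. ∎
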